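# HOW FEW IS FEW? LOCAL MINIMA OF A NARROW LAYER WITH OPTIMAL READOUT LEARNING A WIDE ORTHONORMAL TEACHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network with fewer neurons than its teacher has to compress it. We classify the locally optimal ways of doing so at every student width $n<k$, in the following setting. The inputs are standard Gaussian, the teacher is the sum of $k$ orthonormal rectifier neurons (for example ReLU, softplus or GELU), and $k$ is large. The student has $n$ incoming vectors followed by an unrestricted, optimally fitted readout. We prove that every local minimum is of one of two kinds. Either $n-1$ neurons copy teacher neurons exactly and the last one averages the rest, or all $n$ neurons are tilted copies. We then locate three sharp transitions. In particular, spurious minima first appear when $n$ reaches an explicit multiple of $k^{1/2}$ for smooth rectifiers, and of $k^{2/3}$ for ReLU. When the input dimension is $k$, growing the network one neuron at a time avoids these minima up to a width proportional to $k$.

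## 1 INTRODUCTION

Very wide shallow networks can be trained to a global minimum (Chizat & Bach, 2018; Mei et al., 2018). Much less is known about a network that is too narrow to represent its target. The paper *Towards a complete theory of neural networks with few neurons* (Anonymous, n.d.) showed that a single student neuron averages the neurons of an orthonormal teacher. It also observed numerically that, when the student is grown, each new neuron aligns with one teacher neuron while a single neuron keeps averaging the others. The global landscape was left open already for two neurons. We address the question behind these observations: *which ways of compressing a teacher are locally optimal, and up to what width are all of them globally optimal?*

We answer it for students whose only restriction is the width of the first layer. The student chooses $n$ incoming vectors, and the rest of the network computes the best function of the $n$ pre-activations. The inputs are standard Gaussian. The teacher has $k>n$ orthonormal neurons with unit outgoing weights and a rectifier activation, and $k$ exceeds a constant that depends on the activation.

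Without assuming any symmetry of the student, we prove that there are at most two local minima up to permutations of the teacher neurons (Theorem 3.2). One is the *copy-average* solution. The other, which we call *tilted-copy*, has no averaging neuron. We determine the widths at which each is a local minimum and a global minimum, with asymptotically sharp constants (Theorem 4.1 and Table 1). The first transition gives a precise meaning to "few neurons": below it, every local minimum is global and is exactly copy-average.

| student width $n$ | copy-average | tilted-copy |
|---|---|---|
| below $2\,(k/(\pi-2))^{2/3}$ | global minimum | strict saddle |
| from there to $k/(\pi-2)$ | global minimum | spurious minimum |
| from there to $k-(2k/(3\pi-6))^{1/3}$ | spurious minimum | global minimum |
| from there to $k-1$ | strict saddle | global minimum |

Table 1: *Summary for a ReLU teacher of large width $k$ and a student with optimal readout.* There are no other local minima. The boundaries are asymptotic, in the sense of Theorem 4.1.

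### 1.1 Related Work

The closest work is Şimşek et al. (2023). For two-layer erf students, they prove that copy-average configurations are critical points, find the best one among them, and conjecture a formula for the optimal loss. Their simulations also find perturbed copies at large widths, which are the counterpart of our tilted copies. Their classification of critical points is for one student neuron. Li et al. (2026) classify the critical points of two ReLU neurons learning two teacher neurons at an angle of at most $\pi/2$. For quadratic activations the problem reduces to one about matrices (Arjevani et al., 2025). For wider ReLU networks, spurious minima have been certified by computer (Safran & Shamir, 2018) or described within a symmetry ansatz (Arjevani & Field, 2021; Huang et al., 2026). These methods do not show that a list of minima is complete.

The student with optimal readout is the two-timescale model of Bietti et al. (2023), who prove that it has no spurious minima when it is wide enough to represent the target. We treat the widths at which it is not. Our proof builds on three existing ideas. Comparing two teacher neurons at a time comes from the one-neuron argument of Anonymous (n.d.). Testing an entrywise objective with an explicit plane rotation was used by Jin (2026) for the $\ell_4$ norm on the orthogonal group. Decomposing the Hessian at a symmetric point into irreducible representations follows Arjevani & Field (2021).

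## 2 PRELIMINARIES AND OVERVIEW

Let $x\sim\mathcal N(0,\mathrm{Id}_d)$ and write $\langle\cdot\rangle$ for Gaussian averages. We choose coordinates in which the teacher's incoming vectors are $e_1,\dots,e_k$, where $k\le d$:

$$f^*(x)=\sum_{i=1}^k\sigma(e_i\cdot x).$$

Let $c_q$ be the square of the $q$-th coefficient of $\sigma$ in the orthonormal Hermite basis. For standard Gaussians $z_1,z_2$ with correlation $s$, the potential is $g(s)=\langle\sigma(z_1)\sigma(z_2)\rangle=\sum_{q\ge0}c_qs^q$.

### 2.1 Networks with a Narrow First Layer

The student is

$$f(x)=\psi(w_1\cdot x,\dots,w_n\cdot x),\qquad 1\le n<k,$$

where the readout $\psi$ is arbitrary. Every multilayer perceptron with $n$ neurons in its first hidden layer has this form, whatever its depth, biases and activations. We take the $w_j$ linearly independent, which does not restrict the functions that can be represented.

Let $P$ be the orthogonal projection onto the span of the $w_j$. We identify $P$ with that subspace. The best readout for the square cost gives the conditional average $\langle f^*\mid Px\rangle$, and its loss is

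$$L(P)=\big\langle (f^*-\langle f^*\mid Px\rangle)^2\big\rangle=\langle f^{*2}\rangle-\sum_{i,j=1}^k g(P_{ij}). \tag{1}$$

To see the second equality, let $x'$ be a conditionally independent copy of $x$ given $Px$. The conditional average has squared norm $\langle f^*(x)f^*(x')\rangle$, and $x_i,x'_j$ have correlation $P_{ij}$.

We study $L$ on the manifold of $n$-dimensional subspaces of $\mathbb R^d$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. A local minimum is *spurious* if it is not global.

Optimizing orthonormal incoming vectors $U$ and a square-integrable readout $\psi$ jointly gives the same local minima. Indeed, the joint loss is $L(UU^T)+\|\psi-\psi_U\|^2$ in the Gaussian $L^2$ norm, and the best readout $\psi_U$ depends continuously on $U$.

### 2.2 Two Compression Strategies

For $I\subset[k]$, write $J=[k]\setminus I$ and $\mathbf 1_J=\sum_{j\in J}e_j$. Put $\mathbf 1=\mathbf 1_{[k]}$ and $m=k-n+1$.

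The *copy-average* subspaces are

$$C_I=\operatorname{span}\big(\{e_i\}_{i\in I},\ \mathbf 1_J\big),\qquad |I|=n-1 .$$

At $C_I$ the best readout is additive. The student computes

$$\sum_{i\in I}\sigma(e_i\cdot x)+m\,\sigma_m\Big(\frac{\mathbf 1_J}{m}\cdot x\Big),\qquad \sigma_m(t)=\Big\langle\sigma\big(t+\sqrt{1-1/m}\,z\big)\Big\rangle_z, \tag{2}$$

and by Eq. 1 its loss is

$$L^*=m\big(g(1)-g(0)\big)-m^2\big(g(1/m)-g(0)\big). \tag{3}$$

The *tilted-copy* subspaces, defined for $n\ge2$, are

$$T_I=\operatorname{span}\{e_i+t\,\mathbf 1_J: i\in I\},\qquad |I|=n .$$

The tilt $t=(1+o(1))/n$ is fixed in Lemma B.6 so that $T_I$ is a critical point.

Both strategies fit the linear part of the teacher, which points along $\mathbf 1$, exactly or almost exactly. The first spends a whole neuron on it. The second shares the task among all the neurons.

## 3 THE LOCAL MINIMA AT EVERY WIDTH

**Assumption 3.1.** *The activation is a rectifier in the following sense:*

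*i. $\sigma(t)-\sigma(-t)$ is a non-zero multiple of $t$, and $c_4>0$;*

*ii. either (a) $\sum_q q^3c_q<\infty$, which we call the smooth case, or (b) $\sigma(t)=\max\{0,t\}$.*

ReLU, softplus and GELU satisfy this assumption (Lemma A.1). Part (i) gives $c_1>0$, and $c_q=0$ for odd $q\ge3$.

**Theorem 3.2.** *Under Assumption 3.1 there is $k_0=k_0(\sigma)$ such that the following holds for all $d\ge k\ge k_0$ and all $1\le n<k$. Every local minimum of $L$ is a copy-average subspace $C_I$ or a tilted-copy subspace $T_I$. If $d=k$, every other critical point is a strict saddle.*

The conclusion is exact at finite $k$. For instance, a student that averages two separate groups of teacher neurons is never at a local minimum.

The idea is to view $P_{ii}\in[0,1]$ as the extent to which teacher neuron $i$ is resolved by the student. At a local minimum each $P_{ii}$ must be close to $0$ or to $1$. Suppose that two teacher neurons $i,j$ fall on the same side but are not treated identically. We then rotate the component of $e_i-e_j$ inside the student subspace towards its component outside. The large linear part of the teacher drops out of the curvature of this rotation, and for smooth rectifiers the curvature of the loss is negative. ReLU is a borderline case and needs a second rotation.

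## 4 THREE TRANSITIONS AS THE NETWORK WIDENS

The transitions depend only on the part of the potential of degree at least four:

$$K(s)=\sum_{q\ge4}c_qs^q,\qquad \kappa_0=K(1),\quad \kappa_1=K'(1),\quad \kappa_2=K''(1).$$

For ReLU, $\kappa_0=\frac{\pi-3}{4\pi}$, $\kappa_1=\frac{\pi-2}{4\pi}$, $\kappa_2=\infty$ and $c_4=\frac1{48\pi}$. Define

$$n_1=\begin{cases}(2\kappa_2k/\kappa_1)^{1/2}&\text{in the smooth case,}\\ 2\,(k/(\pi-2))^{2/3}&\text{for ReLU,}\end{cases}\qquad n_2=\Big(1-\frac{\kappa_0}{\kappa_1}\Big)k,\qquad m_3=\Big(\frac{8c_4k}{\kappa_1}\Big)^{1/3}.$$

Since $\kappa_1\ge4\kappa_0$, we always have $n_2\ge 3k/4$.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and fix $\varepsilon>0$. For all $d\ge k\ge k_0(\sigma,\varepsilon)$ and all $1\le n<k$:*

*i. $T_I$ is a strict saddle if $2\le n\le(1-\varepsilon)n_1$, and a local minimum if $n\ge(1+\varepsilon)n_1$.*

*ii. The global minima are exactly the $C_I$ if $n\le(1-\varepsilon)n_2$, and exactly the $T_I$ if $n\ge(1+\varepsilon)n_2$.*

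*iii. $C_I$ is a local minimum if $k-n\ge(1+\varepsilon)m_3$, and a strict saddle if $k-n\le(1-\varepsilon)m_3$.*

Combining the two theorems, for $n\le(1-\varepsilon)n_1$ the loss has exactly $\binom{k}{n-1}$ local minima, and all of them are global. This covers two neurons, or any fixed number, once $k$ is large. Just past $n_1$, exactly $\binom kn$ spurious minima appear.

The exponents come from a balance at $T_I$. Spreading the tilt evenly over the neurons has a stabilizing effect of order $n/k$. Concentrating it on one neuron has a destabilizing effect of order $n^{-1}K''(1-1/n)$. The latter is of order $1/n$ for a smooth activation and $1/\sqrt n$ for ReLU.

### 4.1 Growing the Network One Neuron at a Time

Networks can be grown by adding a neuron and retraining, for instance after splitting an existing neuron (Wu et al., 2019; Anonymous, n.d.). With an optimal readout, this procedure finds a global minimum far beyond $n_1$.

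**Corollary 4.2.** *In the setting of Theorem 4.1, let $d=k$ and $P_0=0$. At step $n$, add any new direction to $P_{n-1}$. Then run any method that does not increase the loss and ends at a critical point $P_n$ that is not a strict saddle. Then $P_n$ is a copy-average global minimum for every $n\le(1-\varepsilon)(1-2\kappa_0/\kappa_1)k$.*

The constant $1-2\kappa_0/\kappa_1$ is at least $1/2$. For ReLU it is $(4-\pi)/(\pi-2)\approx0.75$.

### 4.2 A Consequence for Two-Layer Softplus Networks

For softplus, an ordinary two-layer student with a damped averaging neuron almost attains the optimum.

**Corollary 4.3.** *In the setting of Theorem 4.1, let $\sigma(t)=\log(1+e^t)$ and $n\le(1-\varepsilon)n_2$. Every multilayer perceptron with $n$ first-layer neurons has loss at least $L^*$. Let $\rho=4\langle\sigma''(z)\rangle\in(0,1)$ and $|I|=n-1$. For a suitable output bias $b_0$, the network*

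$$b_0+\sum_{i\in I}\sigma(e_i\cdot x)+\frac m\rho\,\sigma\Big(\rho\,\frac{\mathbf 1_J}{m}\cdot x\Big)$$

*has loss $L^*+O(k^{-2})$.*

Here $L^*$ is of order $k$, while extra depth or a different student activation can gain only $O(k^{-2})$.

## 5 CONCLUSION & FUTURE DIRECTIONS

For a wide orthonormal rectifier teacher, a narrow layer with optimal readout has only two locally optimal compression strategies, and three explicit thresholds govern the competition between them.

Several cases remain open. We do not classify the local minima of two-layer students with a fixed activation, for which Corollary 4.3 concerns only the optimal value. The proof uses that $K$ is even, so it does not cover tanh, sigmoid or erf. We have not computed $k_0$. Finally, when both kinds of minima exist, we do not know which one gradient flow selects from a random initialization.

## REFERENCES

Anonymous. Towards a complete theory of neural networks with few neurons. Manuscript under double-blind review, n.d.

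Y. Arjevani, J. Bruna, J. Kileel, E. Polak, and M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.

Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. *NeurIPS*, 2021.

A. Bietti, J. Bruna, and L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

J. Huang, B. Loureiro, and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.

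B. Li, M. Li, D. Wu, and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 115(33), 2018.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

B. Şimşek, A. Bendjeddou, W. Gerstner, and J. Brea. Should under-parameterized student networks copy or average teacher weights? *NeurIPS*, 2023.

L. Wu, D. Wang, and Q. Liu. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.

## A GENERAL PROPERTIES OF THE LOSS

Assumption 3.1 holds throughout, and $k$ is large. Constants in $O(\cdot)$ depend only on $\sigma$. The notation $o(X)$ means at most $\epsilon_k|X|$ in absolute value, where $\epsilon_k\to0$ depends only on $\sigma$ (and on $\varepsilon$ in Appendix C). All estimates are thus uniform in $n$ and $P$.

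We write $Q=\mathrm{Id}-P$ and use $\circ$ for entrywise products. Functions are applied to matrices entrywise. By the Schur product theorem,

$$(M+M')^{\circ q}\succeq M^{\circ q}+M'^{\circ q}\qquad\text{for } M,M'\succeq0,\ q\ge1. \tag{4}$$

**Lemma A.1.** *Softplus, GELU and ReLU satisfy Assumption 3.1. Under that assumption, $L$ is twice continuously differentiable.*

*Proof.* All three satisfy $\sigma(t)-\sigma(-t)=t$. Softplus and GELU have three bounded derivatives, which gives (ii)-a. For them, $c_4>0$ is equivalent to $\langle\sigma''(z)(z^2-1)\rangle\ne0$. This average is negative for softplus because $\sigma''$ decreases in $|z|$, and it equals $-5/(8\sqrt\pi)$ for GELU. For ReLU, the formula of Cho & Saul (2009) gives

$$K(s)=\tfrac1{2\pi}\big(\sqrt{1-s^2}+s\arcsin s-1-s^2/2\big),$$

from which the constants of Section 4 follow. We will also use

$$\omega(r):=rK''(1-r^2)=\tfrac1{2\pi}\big((2-r^2)^{-1/2}-r\big),\qquad \lambda:=\omega(0)=\tfrac1{2\sqrt2\,\pi},\qquad \tfrac{d}{dr}K'(1-r^2)=-2\omega(r). \tag{5}$$

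In the smooth case $g\in C^3[-1,1]$, so $L$ is $C^2$. For ReLU only the diagonal terms of Eq. 1 can be singular, since $|P_{ij}|\le1/2$ for $i\ne j$. Put $r=|Qe_i|$, so that $P_{ii}=1-r^2$. By Eq. 5, $K(1-r^2)=\kappa_0-\kappa_1r^2+r^3h(r)$ with $h$ analytic near $0$. The last term is a $C^2$ function of the vector $Qe_i$, with zero Hessian at the origin. □

**Lemma A.2.** *The local minima of $L$ are exactly the local minima of its restriction to subspaces of the teacher span $\mathbb R^k$. Critical points and strict saddles of the restriction remain so for $L$.*

*Proof.* Let $M$ be the upper left $k\times k$ block of $P$, and let $G$ be $g'(M)$ padded with zeros. By Eq. 1, $P$ is critical if and only if $G$ commutes with $P$. This gives the second claim.

Let $P$ be a local minimum. Its range has an orthonormal basis of eigenvectors of $G$, and those with non-zero eigenvalue lie in $\mathbb R^k$. Suppose that a basis vector $u$ has eigenvalue zero, and let $y$ be its projection onto $\mathbb R^k$. Since $M\succeq yy^T$, Eq. 4 gives $0=y^Tg'(M)y\ge4c_4(\sum_iy_i^4)^2$. Hence $y=0$. As $n<k$, there is a unit vector $v\in\mathbb R^k\cap\ker P$. Rotating $u$ towards $v$ by an angle $\theta$ adds $\sin^2\theta\,vv^T$ to $M$. By Eq. 4 this strictly decreases $L$, a contradiction. So the range of $P$ lies in $\mathbb R^k$.

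Conversely, let $P$ be close to a local minimum of the restriction. Projecting its range onto $\mathbb R^k$ gives a nearby $n$-dimensional subspace $P'$ with $M\preceq P'$. By Eq. 4, $L(P)\ge L(P')$. □

From now on $d=k$. Since $\sum_{ij}P_{ij}^2=n$, minimizing $L$ at a fixed width amounts to maximizing

$$F(P)=c_1\mathbf 1^TP\mathbf 1+\sum_{i,j}K(P_{ij}).$$

Define

$$R=K'(P),\qquad S=c_1\mathbf 1\mathbf 1^T+R,\qquad W=K''(P).$$

For ReLU we set $W_{ii}=0$ when $P_{ii}=1$, in accordance with the proof of Lemma A.1. The entries of $W$ are non-negative because $K$ contains only even powers.

Take unit vectors $u\in\operatorname{ran}P$ and $v\in\ker P$, and rotate $u$ towards $v$. Then $\dot P=uv^T+vu^T$ and $\ddot P=2(vv^T-uu^T)$. Hence $\dot F=2u^TSv$ and $\ddot F=2H(u,v)$, where

$$H(u,v)=\tfrac12\sum_{i,j}W_{ij}(u_iv_j+u_jv_i)^2+|u|^2\,v^TSv-|v|^2\,u^TSu. \tag{6}$$

We use this definition for vectors of any length, and write $H_R$ for the same expression with $R$ in place of $S$.

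Call $P$ *stable* if $u^TSv=0$ and $H(u,v)\le0$ for all $u\in\operatorname{ran}P$ and $v\in\ker P$. Every critical point of $L$ that is not a strict saddle is stable.

**Lemma A.3.** *For $u\in\operatorname{ran}P$ and $v\in\ker P$,*

$$0\preceq R\preceq\kappa_1\mathrm{Id},\qquad \max_i\sum_jW_{ij}v_j^2=O(|v|^2),\qquad H_R(u,v)=O(|u|^2|v|^2). \tag{7}$$

*Moreover, with $\ell=u+v$ and $\phi=u\circ v$,*

$$\tfrac12\sum_{i,j}W_{ij}(u_iv_j+u_jv_i)^2=2\phi^TW\phi+\sum_{i<j}W_{ij}(u_i\ell_j-u_j\ell_i)^2, \tag{8}$$

$$\phi^TW\phi\ge12c_4\|P\operatorname{diag}(\phi)P\|_F^2. \tag{9}$$

*Proof.* The matrix $P^{\circ q}$ is a principal submatrix of $P^{\otimes q}$, so $0\preceq P^{\circ q}\preceq\mathrm{Id}$. This bounds $R$. Off the diagonal, $W_{ij}\le K''(1/2)$. On the diagonal, use $v_i^2\le(1-P_{ii})|v|^2$ and $(1-s)K''(s)\le\kappa_1$ for $0\le s<1$. This gives the second bound, and the third follows from the first two.

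Eq. 8 follows from $(u_iv_j+u_jv_i)^2=4\phi_i\phi_j+(u_iv_j-u_jv_i)^2$. For Eq. 9, expand $W$ in the positive semidefinite matrices $P^{\circ(q-2)}$ and keep the term $q=4$. The ReLU convention has no effect, since $\phi_i=0$ when $P_{ii}=1$. □

## B PROOF OF THEOREM 3.2

*Proof Sketch.* A stable subspace almost contains $\mathbf 1$ (Lemma B.1). This lets us split the teacher neurons into resolved and unresolved ones (Lemma B.2). A curvature formula for pairs of teacher neurons (Lemma B.3) then forces exact symmetry within each class (Lemmas B.4 and B.5). At most one angle remains to be determined (Lemma B.6).

### B.1 Resolved and Unresolved Teacher Neurons

**Lemma B.1.** *If $P$ is stable, then $|Q\mathbf 1|=O(k^{-1/2})$.*

*Proof.* From $PSQ=0$ we get $c_1(P\mathbf 1)(Q\mathbf 1)^T=-PRQ$, so $c_1|P\mathbf 1||Q\mathbf 1|\le\kappa_1$. Suppose that $|Q\mathbf 1|^2\ge k/2$. Then $|P\mathbf 1|^2=O(1/k)$. For $v=Q\mathbf 1/|Q\mathbf 1|$ and any unit $u\in\operatorname{ran}P$, Eq. 6 gives $H(u,v)\ge c_1k/2-O(1)>0$, a contradiction. Hence $|P\mathbf 1|^2\ge k/2$, and the claim follows. □

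For stable $P$ and $y=e_i$ or $y=e_i+e_j$, define

$$\tilde y=Py-t_yP\mathbf 1,\qquad t_y=\frac{y\cdot P\mathbf 1}{|P\mathbf 1|^2}=O(1/k). \tag{10}$$

Then $\tilde y\in\operatorname{ran}P$, $\tilde y\perp\mathbf 1$ and $|\tilde y-Py|=O(k^{-1/2})$.

**Lemma B.2.** *There is $\eta=O(k^{-1/12})$ such that $\min\{P_{ii},1-P_{ii}\}\le\eta$ for every stable $P$ and every $i$.*

*Proof.* Let $p=P_{ii}$, $u=Pe_i$, $v=Qe_i$ and $\tau=\sum_{j\ne i}P_{ij}^4$. Since $\tilde e_i\perp\mathbf 1$, we have $H_R(\tilde e_i,v)\le H(\tilde e_i,v)\le0$. The quadratic form $H_R(\cdot,v)$ has norm $O(1)$ by Eq. 7, so $H_R(u,v)\le O(k^{-1/2})$.

Criticality and Lemma B.1 give $u^TRv=-c_1(P\mathbf 1)_i(Q\mathbf 1)_i=O(k^{-1/2})$. Up to an error of this order, $|u|^2v^TRv-|v|^2u^TRu$ therefore equals

$$p\,e_i^TRv-(1-p)\,e_i^TRu=pR_{ii}-e_i^TRu=-\sum_{j\ne i}P_{ij}K'(P_{ij}).$$

Apply Eqs. 8 and 9 with $\ell=e_i$. We have $s^2K''(s)-sK'(s)\ge8c_4s^4$, and the $(i,i)$ entry of $P\operatorname{diag}(\phi)P$ is $p^3(1-p)-\tau$. Hence

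$$24c_4\big(p^3(1-p)-\tau\big)^2+8c_4\tau\le O(k^{-1/2}),$$

which gives $p^3(1-p)=O(k^{-1/4})$. □

We call $i$ *resolved* if $P_{ii}\ge1-\eta$ and *unresolved* if $P_{ii}\le\eta$.

### B.2 Comparing Two Teacher Neurons

In Sections B.2–B.4, $P$ is stable. We fix two indices, labelled $1$ and $2$, and set

$$\ell=e_1-e_2,\quad u=P\ell,\quad v=Q\ell,\quad \phi=u\circ v,\quad a=P_{11},\quad b=P_{22},\quad c=P_{12}.$$

**Lemma B.3.** *With $D=(a-b)\big(K'(a)-K'(b)\big)-(a-b)^2K''(c)$,*

$$0\ge H(u,v)\ge2\phi^TW\phi+4c_4\sum_{j>2}u_j^4-D. \tag{11}$$

*Proof.* We have $u_1+u_2=a-b$ and $u_1-u_2=|u|^2$. By Eq. 8, the first term of Eq. 6 is

$$2\phi^TW\phi+(a-b)^2K''(c)+\sum_{j>2}(W_{1j}+W_{2j})u_j^2 .$$

Since $u^TSv=0$ and $S\ell=R\ell$, the other two terms add up to

$$(R\ell)\cdot(|u|^2v-|v|^2u)=(R\ell)\cdot(|u|^2\ell-2u).$$

The first two coordinates of $|u|^2\ell-2u$ both equal $b-a$. Also $(R\ell)_1+(R\ell)_2=K'(a)-K'(b)$. Therefore

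$$H(u,v)=2\phi^TW\phi-D+\sum_{j>2}\Theta(P_{1j},P_{2j}),$$

where

$$\Theta(s,t)=(s-t)^2\big(K''(s)+K''(t)\big)-2(s-t)\big(K'(s)-K'(t)\big).$$

Each monomial of $K''$ is convex, so its contribution to $\Theta$ is non-negative by the trapezoid inequality. The term $q=4$ contributes exactly $4c_4(s-t)^4$, and $P_{1j}-P_{2j}=u_j$. □

### B.3 Unresolved Neurons Are Averaged Exactly

**Lemma B.4.** *If $1$ and $2$ are unresolved, then $P(e_1-e_2)=0$.*

*Proof.* Suppose that $\nu:=|u|^2>0$. Put $y=P(e_1+e_2)/2$, $\mu=|y|^2$, $\delta=y\cdot u=(a-b)/2$ and $\bar a=(a+b)/2$. Then

$$\bar a=\mu+\nu/4\le\eta,\quad c=\mu-\nu/4,\quad u_1=\delta+\nu/2,\quad u_2=\delta-\nu/2,\quad \delta^2\le\mu\nu .$$

We first bound $D$. It equals $4\delta^2$ times the difference between the mean of $K''$ between $a$ and $b$, and $K''(c)$. That mean is at most $K''(\bar a)+K^{(4)}(\eta)\delta^2/6$. Since $K''$ is even and $K'''(s)\le K^{(4)}(\eta)s$ on $[0,\eta]$,

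$$K''(\bar a)-K''(c)\le K^{(4)}(\eta)(\bar a^2-c^2)/2=K^{(4)}(\eta)\mu\nu/2 .$$

As $K^{(4)}(\eta)=24c_4+o(1)$, we obtain $D\le(64+o(1))c_4\delta^2\mu\nu$.

Next define $N=|P(u\circ u\circ\ell)|/\sqrt\nu$. From

$$P(u\circ u\circ\ell)=u_1^2Pe_1-u_2^2Pe_2=2\delta\nu\,y+(\delta^2+\nu^2/4)\,u$$

we get

$$N^2\ge4\delta^2\mu\nu+(\delta^2+\nu^2/4)^2>0,\qquad N\le3\mu\nu+\nu^2/4\le3\eta\nu .$$

In particular $D\le17c_4N^2$ and $u_1^2+u_2^2\le2N$.

Eq. 11 now gives $\sum_{j>2}u_j^4\le\frac{17}4N^2$. Thus $\sum_ju_j^4\le9N^2$, and $\sum_ju_j^6\le27N^3\le81\eta\nu N^2$. Since $\phi\circ u=u\circ u\circ\ell-u^{\circ3}$,

$$\|P\operatorname{diag}(\phi)P\|_F\ge|P(\phi\circ u)|/\sqrt\nu\ge(1-9\sqrt\eta)N .$$

By Eqs. 9 and 11, $H(u,v)\ge c_4N^2\big(24(1-9\sqrt\eta)^2-17\big)>0$, a contradiction. □

### B.4 Resolved Neurons Are Treated Identically

**Lemma B.5.** *If $1$ and $2$ are resolved, then $Q(e_1-e_2)=0$.*

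*Proof.* This time suppose that $\nu:=|v|^2=v_1-v_2>0$, and put $\delta=(v_1+v_2)/2=(b-a)/2$. We have $\nu\le4\eta$ and $|v_1|,|v_2|,|\delta|\le\sqrt{\eta\nu}$. Also $u_1=1-v_1$, $u_2=-1-v_2$, and $u_j=-v_j$ for $j>2$. Hence

$$\phi_+:=\phi_1+\phi_2=\nu-v_1^2-v_2^2=(1+o(1))\nu,\qquad \phi_-:=\phi_1-\phi_2=2\delta(1-\nu).$$

For $j>2$, the entries $P_{1j},P_{2j}$ are at most $\sqrt\eta$ in absolute value and differ by $|v_j|$. Therefore

$$W_{2j}=O(\eta),\quad W_{1j}-W_{2j}=O(\sqrt\eta\,|v_j|),\quad (R\ell)_j=O(\eta|v_j|),\quad \phi_1W_{1j}+\phi_2W_{2j}=O(\eta\nu). \tag{12}$$

For the last estimate, write the sum as $\phi_+W_{2j}+\phi_1(W_{1j}-W_{2j})$.

Split $\phi^TW\phi$ in Eq. 11 according to whether the indices lie in $\{1,2\}$. The terms with both indices outside are non-negative, because $\phi_j=-v_j^2$ there. The mixed terms add up to $o(\nu^2)$ by Eq. 12. The total coefficient of $K''(c)$ in Eq. 11 is $4\phi_1\phi_2+4\delta^2\ge4\delta^2-\phi_-^2\ge0$. Thus

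$$H(u,v)\ge2W_{11}\phi_1^2+2W_{22}\phi_2^2-(a-b)\big(K'(a)-K'(b)\big)-o(\nu^2). \tag{13}$$

**Smooth case.** Convexity of $K''$ gives $(a-b)(K'(a)-K'(b))\le2\delta^2(W_{11}+W_{22})$. So

$$H(u,v)\ge\tfrac12(W_{11}+W_{22})(\phi_+^2+\phi_-^2-4\delta^2)+(W_{11}-W_{22})\phi_+\phi_--o(\nu^2).$$

Since $K'''$ is bounded, $W_{11}-W_{22}=O(|\delta|)$. Both $\phi_-^2-4\delta^2$ and $(W_{11}-W_{22})\phi_+\phi_-$ are then $O(\delta^2\nu)=o(\nu^2)$. Hence $H(u,v)\ge(\kappa_2-o(1))\nu^2>0$, a contradiction.

**ReLU case.** Keep $v$ fixed, and let $B$ be the symmetric bilinear form on $\operatorname{ran}P$ with $B(y,y)=H(y,v)$. By stability, $B$ is negative semidefinite. We will exhibit a negative $2\times2$ principal minor.

*Step 1: the entry $B(u,u)$.* Let $\alpha=|Qe_1|$, $\beta=|Qe_2|$ and $\Delta=\alpha-\beta$. Write $Q_{12}=\alpha\beta(1-\chi)$ with $\chi\in[0,2]$, taking $\chi=0$ if $\alpha\beta=0$. Then

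$$v_1=\alpha(\Delta+\beta\chi),\qquad v_2=\beta(\Delta-\alpha\chi),\qquad \nu=\Delta^2+2\alpha\beta\chi .$$

Set $X_1=\alpha(\Delta+\beta\chi)^2$ and $X_2=\beta(\Delta-\alpha\chi)^2$. Expanding,

$$X_1+X_2=(\alpha+\beta)(\Delta^2+\alpha\beta\chi^2)=o(\nu),\qquad X_1-X_2=\Delta\big(\Delta^2+\alpha\beta\chi(4-\chi)\big)=O(\nu^{3/2}).$$

By Eq. 5, $A_1:=W_{11}v_1^2=\omega(\alpha)X_1$ and $A_2:=W_{22}v_2^2=\omega(\beta)X_2$. Put $\bar\omega=(\omega(\alpha)+\omega(\beta))/2=\lambda+o(1)$. Since $\omega$ is smooth and $|\Delta|\le\sqrt\nu$,

$$A_1+A_2=\bar\omega(X_1+X_2)+O(\nu^2),\qquad A_1-A_2=\bar\omega(X_1-X_2)+o(\nu^{3/2}),$$

$$K'(a)-K'(b)=-2\Delta\big(\bar\omega+O(\Delta^2)\big). \tag{14}$$

Because $u_1^2+u_2^2=2+O(\nu)$ and $u_1^2-u_2^2=O(\sqrt\nu)$, the first two terms on the right of Eq. 13 add up to

$$2A_1u_1^2+2A_2u_2^2=2(A_1+A_2)+O(\nu^2).$$

Using $a-b=-\Delta(\alpha+\beta)$, Eq. 13 becomes

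$$0\ge B(u,u)\ge2\bar\omega(\alpha+\beta)\alpha\beta\chi^2-O(\nu^2).$$

As $\alpha\beta\le\sqrt\eta(\alpha+\beta)$, this forces $(\alpha\beta\chi)^2=o(\nu^2)$. We conclude that

$$B(u,u)=O(\nu^2),\qquad \Delta^2=(1+o(1))\nu,\qquad A_1-A_2=\lambda\Delta\nu+o(\nu^{3/2}). \tag{15}$$

*Step 2: the entry $B(y,y)$.* Let $y$ be the vector obtained from $e_1+e_2$ by Eq. 10. Then $|y-e_1-e_2|=o(1)$. Since $\ell\cdot P\mathbf 1=-v\cdot Q\mathbf 1$,

$$y_1-y_2=-2\delta+O(1/k)\,v\cdot Q\mathbf 1=o(\sqrt\nu).$$

By criticality and Eqs. 12 and 14,

$$v^TSv=(R\ell)\cdot v=\big(K'(a)-K'(c)\big)\nu+\big(K'(a)-K'(b)\big)v_2+o(\nu)=(\kappa_1+o(1))\nu .$$

As $y\perp\mathbf 1$, Eqs. 6 and 7 give $0\ge B(y,y)\ge|y|^2(v^TSv-\kappa_1\nu)$. Hence $B(y,y)=o(\nu)$.

*Step 3: the entry $B(u,y)$.* Polarize Eq. 6, and use $u\cdot y=\ell\cdot y$ and $y^TSu=y^TR\ell$. This gives $B(u,y)=\xi\cdot y$, where

$$\xi=u\circ W(v\circ v)+v\circ W\phi+(v^TSv)\,\ell-\nu R\ell .$$

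By Eqs. 7 and 12, $\xi_j=O(\nu|v_j|)$ for $j>2$, and $\xi_1,\xi_2=O(\nu)$. The estimates on $y$ in Step 2 then give

$$B(u,y)=(1+o(1))(\xi_1+\xi_2)+o(\nu^{3/2}).$$

Writing out the two coordinates,

$$\begin{aligned}\xi_1+\xi_2={}&2(A_1u_1+A_2u_2)-\nu\big(K'(a)-K'(b)\big)+2\delta W_{12}(u_1v_2+u_2v_1)\\&+\sum_{j>2}v_j^2\big[(u_1-v_1)W_{1j}+(u_2-v_2)W_{2j}\big].\end{aligned}$$

By Eqs. 14 and 15 and $A_1,A_2=o(\nu)$, each of the first two terms is $2\lambda\Delta\nu+o(\nu^{3/2})$. The third is $o(\nu^{3/2})$ because $u_1v_2+u_2v_1=-\nu-2v_1v_2$. The sum is $o(\nu^{3/2})$ by Eq. 12, because $(u_1-v_1)+(u_2-v_2)=-4\delta$.

Therefore $B(u,y)^2=(16\lambda^2+o(1))\nu^3$, whereas $B(u,u)B(y,y)=o(\nu^3)$. This contradicts the Cauchy–Schwarz inequality for $-B$. □

### B.5 The Remaining Angle

Let $Z_I$ be the space of vectors supported on $I$ with zero sum. For $|I|=n$, put

$$z=\cos\theta\,\frac{\mathbf 1_I}{\sqrt n}+\sin\theta\,\frac{\mathbf 1_J}{\sqrt{k-n}},\qquad z^\perp=\frac{dz}{d\theta},\qquad P_\theta=Z_I\oplus\mathbb Rz .$$

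Define $\theta_0\in(0,\pi/2)$ by $\cos^2\theta_0=n/k$, so that $z\cdot\mathbf 1=\sqrt k\cos(\theta-\theta_0)$.

**Lemma B.6.** *There is exactly one $\theta$ with $|\theta-\theta_0|\le\pi/8$ for which $P_\theta$ is critical. It satisfies $\theta-\theta_0=O(1/k)$.*

*Proof.* By symmetry, $S$ acts as a scalar on $Z_I$ and on $Z_J$. So $P_\theta$ is critical if and only if $z^TSz^\perp=0$, that is, $\frac d{d\theta}F(P_\theta)=0$. By Eq. 7,

$$\tfrac d{d\theta}F(P_\theta)=-c_1k\sin2(\theta-\theta_0)+O(1),\qquad \tfrac{d^2}{d\theta^2}F(P_\theta)=-2c_1k\cos2(\theta-\theta_0)+O(1).$$

The first derivative is thus decreasing on the interval and changes sign within $O(1/k)$ of $\theta_0$. □

For $n\ge2$ we define $T_I$ to be this critical point. Since $\sin\theta_0,\cos\theta_0\ge k^{-1/2}$, it satisfies

$$\cos^2\theta=(1+o(1))\frac nk,\qquad \sin^2\theta=(1+o(1))\frac{k-n}k,\qquad nt=\frac{\tan\theta}{\tan\theta_0}=1+o(1). \tag{16}$$

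*Proof of Theorem 3.2.* By Lemma A.2, it suffices to show that for $d=k$ every stable $P$ is a $C_I$ or a $T_I$. Let $I$ be the set of resolved indices. Lemmas B.2, B.4 and B.5 give $Z_I\subset\operatorname{ran}P$ and $Z_J\subset\ker P$. Hence $\operatorname{ran}P=Z_I\oplus E$ with $E\subset\operatorname{span}(\mathbf 1_I,\mathbf 1_J)$, and $E\neq0$ by Lemma B.1.

If $E$ is this whole span, then $J\ne\emptyset$ because $n<k$, and $P=C_I$.

Otherwise $I$ and $J$ are non-empty, $E$ is a line, $|I|=n$ and $P=P_\theta$. Lemma B.1 gives $\theta-\theta_0=O(1/k)$ modulo $\pi$. The case $n=1$ is impossible, since no index would then be resolved. So $P=T_I$ by Lemma B.6. □

## C PROOFS FOR THE THREE TRANSITIONS

By Lemma A.2 we may again take $d=k$. At a critical point, the Hessian of $F$ is a quadratic form on $\operatorname{ran}P\otimes\ker P$ whose value at $u\otimes v$ is $2H(u,v)$.

### C.1 Proof of Theorem 4.1 (i)

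Let $P=T_I$ and $\zeta=\sin^2\theta/n\le1/n$. The block of $P$ on $I\times I$ has diagonal entries $1-\zeta$ and off-diagonal entries $-\zeta$. All other entries of $P$ are $O(1/k)$ by Eq. 16.

The tangent space is the sum of

$$z\otimes z^\perp,\qquad z\otimes Z_J,\qquad Z_I\otimes Z_J,\qquad Z_I\otimes z^\perp .$$

The non-zero summands are pairwise non-isomorphic irreducible representations of the group that permutes $I$ and $J$ separately. The Hessian is invariant under this group, so it is block diagonal and scalar on each summand. It remains to evaluate $H$ at one pair of unit vectors in each.

In the first two summands, $u=z$. Then $(u\cdot\mathbf 1)^2\ge k/2$ and $(v\cdot\mathbf 1)^2=O(1/k)$, so $H\le-c_1k/2+O(1)<0$.

In the last two, take $u=(e_i-e_{i'})/\sqrt2$ with $i,i'\in I$, so that $u^TSu=K'(1-\zeta)+K'(\zeta)$. For $v\in Z_J$ we have $Sv=0$, and $H\le O(k^{-2})-K'(1/2)<0$.

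Finally let $v=z^\perp$, whose entries on $I$ equal $-\sqrt\zeta$. Using $n\zeta\le1$, the first term of Eq. 6 is $2\zeta K''(1-\zeta)+O(\zeta^2+k^{-2})$, and

$$v^TSv=\sin^2\theta\,K'(1-\zeta)+O(\zeta^2+1/k).$$

So the nature of $T_I$ is decided by the sign of

$$h:=H(u,z^\perp)=2\zeta K''(1-\zeta)-\cos^2\theta\,K'(1-\zeta)+O(\zeta^2+1/k).$$

Whenever $1/n=o(1)$, Eqs. 5 and 16 turn this into

$$h=(1+o(1))\,\Phi(\zeta)-(1+o(1))\,\kappa_1\frac nk,\qquad \Phi(\zeta)=\begin{cases}2\kappa_2\zeta&\text{in the smooth case,}\\2\lambda\sqrt\zeta&\text{for ReLU.}\end{cases} \tag{17}$$

The number $n_1$ is the solution of $\Phi(1/n)=\kappa_1n/k$.

If $n\ge(1+\varepsilon)n_1$, then $\zeta\le1/n$ gives $h<0$. The Hessian of $F$ is negative definite, so $T_I$ is a local minimum of $L$.

If $n\le(1-\varepsilon)n_1$, then $\zeta=(1+o(1))/n$. Suppose that $T_I$ is stable. Lemma B.2 gives $\zeta\le\eta$, so $1/n=o(1)$, and Eq. 17 gives $h>0$. This is a contradiction, so $T_I$ is a strict saddle. □

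### C.2 Proof of Theorem 4.1 (ii)

Directly from the definition,

$$F(C_I)=c_1k+(n-1)\kappa_0+m^2K(1/m),\qquad 0\le m^2K(1/m)\le\kappa_0/m^2 . \tag{18}$$

If $T_I$ is stable, then $\zeta\le\eta$, and its entries give

$$F(T_I)=c_1k+nK(1-\zeta)+O(\zeta^2+1/k)=c_1k+n\kappa_0-\kappa_1(1-n/k)+o(1). \tag{19}$$

In that case the copy-average value minus the tilted-copy value is

$$\kappa_1(n_2-n)/k+m^2K(1/m)+o(1). \tag{20}$$

A global minimum exists by compactness. It is stable, and it belongs to one of the two families by Theorem 3.2. All members of a family have the same loss.

If $n\le(1-\varepsilon)n_2$, Eq. 20 is positive, so no $T_I$ is a global minimum.

If $n\ge(1+\varepsilon)n_2$, then $T_I$ is stable by part (i), and Eq. 20 is negative. Indeed, for $m\ge\sqrt k$ its middle term is $o(1)$. For $2\le m<\sqrt k$ the whole expression is at most $-\kappa_0+\kappa_0/4+o(1)$. □

### C.3 Proof of Theorem 4.1 (iii)

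At $P=C_I$ we have $\ker P=Z_J$, and $S$ vanishes on $Z_J$. So $C_I$ is critical. Permutations of $J$ fix $\operatorname{ran}P$ pointwise, and every invariant bilinear form on $Z_J$ is a multiple of the dot product. The Hessian is therefore the tensor product of the form $2H(\cdot,v)$, for any unit $v\in Z_J$, with the dot product.

For $u=y+s\mathbf 1_J/\sqrt m$ with $y$ supported on $I$, Eq. 6 gives

$$H(u,v)=s^2\big(K''(1/m)-mK'(1/m)\big)-\kappa_1|y|^2-c_1(\mathbf 1\cdot y+s\sqrt m)^2 .$$

This is negative when $s=0$ and $y\neq0$. For $s=1$, its maximum over $y$ is

$$\Gamma=\sum_{q\ge4}q(q-2)c_qm^{2-q}-\frac{\kappa_1m}{n-1+\kappa_1/c_1}.$$

The sum is at least $8c_4/m^2$ and equals $8c_4/m^2+O(m^{-4})$.

If $k-n\le(1-\varepsilon)m_3$, the fraction is $(1+o(1))\kappa_1m/k$. Then $\Gamma>0$ and $C_I$ is a strict saddle.

If $k-n\ge(1+\varepsilon)m_3$, the fraction is at least $(1-o(1))\kappa_1m/k$. Then $\Gamma<0$ and $C_I$ is a local minimum. □

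### C.4 Proofs of the Corollaries

*Proof of Corollary 4.2.* We argue by induction on $n$. By Theorem 3.2, each $P_n$ is copy-average or tilted-copy, and $P_1$ is copy-average. Suppose that $P_{n-1}$ is copy-average. Adding a direction does not decrease $F$, by Eq. 4, and neither does the subsequent training. So Eq. 18 gives $F(P_n)\ge c_1k+(n-2)\kappa_0$.

If $P_n$ were tilted-copy, Eq. 19 would give $\kappa_1(1-n/k)\le2\kappa_0+o(1)$, contrary to the bound on $n$. Hence $P_n$ is copy-average. It is a global minimum by Theorem 4.1 (ii). □

*Proof of Corollary 4.3.* The lower bound follows from Theorem 4.1 (ii) and Eq. 3. For the upper bound, let $z=\mathbf 1_J\cdot x/\sqrt m$, which is a standard Gaussian. As a function of $z$, the last term of Eq. 2 has $q$-th Hermite coefficient $m^{1-q/2}$ times that of $\sigma$. Up to an error of $L^2$ norm $O(1/m)$, it therefore equals

$$\text{const}+\sqrt m\,z/2+\rho z^2/8 .$$

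Softplus satisfies $\sigma(t)=\log2+t/2+t^2/8+O(t^4)$ on all of $\mathbb R$. So $(m/\rho)\,\sigma(\rho z/\sqrt m)$ has the same expansion with a different constant, and we choose $b_0$ to match the constants.

The network then differs from Eq. 2 by a function of $z$ of norm $O(1/m)$. This difference is orthogonal to the residual of the conditional average. The loss is therefore $L^*+O(m^{-2})$, and $m\ge k\kappa_0/\kappa_1$. □
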